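\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Approximate factored solution of the Hessenberg pencil
inverse eigenvalue problem in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational functions that are orthonormal on $m$ complex nodes are described by
a unitary matrix and a Hessenberg pencil, which solve an inverse eigenvalue
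problem. The updating procedure for this problem uses of the order of $m^2$
plane rotations and $m^3$ arithmetic operations. A deterministic splitting
procedure is proposed that computes the unitary matrix and the pencil, in
factored form and with forward error at most $\varepsilon$ in norm, in
$m\,(b+\log(m/\varepsilon))^{O(1)}$ bit operations. The nodes are distinct, the
weights are nonzero and the poles differ from the nodes. Nodes and finite poles
are scaled into the unit disc and have $b$ binary places, and the weights are
floating point numbers of $O(b)$ bits. Nothing else is assumed about the data.
It is also shown that, after padding with zeros, a nearly linear number of
plane rotations reproduces the unitary matrix up to $\varepsilon$. Both results
rest on a hierarchical rank structure of the orthogonal projectors onto
rational Krylov subspaces of a diagonal matrix.
\end{abstract}

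\section{Introduction}
Least squares approximation by rational functions with prescribed poles becomes
a simple projection once an orthonormal basis is available \cite{Faghih}.
For a discrete inner product with $m$ nodes, Van Buggenhout, Van Barel and
Vandebril \cite{VVV} obtain such a basis from an inverse eigenvalue problem
(IEP) for a Hessenberg pencil. Their main result \cite[Theorem 4.1]{VVV} passes
from $m$ to $m+1$ nodes by $2m$ plane rotations. A complete solution thus takes
about $m^2$ rotations and $O(m^3)$ arithmetic operations, which is also the
cost of the rational Arnoldi iteration \cite{Ruhe}. Later work treats the
removal of nodes \cite{Down} and vector-valued functions \cite{Vermeiren}, again
by operations on dense matrices. Fast matrix multiplication lowers the exponent
for orthogonalizing a Krylov basis \cite{DDH}, but cannot bring it below two,
and such bases are usually exponentially ill conditioned \cite{ShahUrschel}.

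Faster procedures are known for special nodes. On the real line and on the unit
circle $O(m^2)$ operations suffice \cite{GH,RAG,VFGM}; see \cite{BMV} for a
common framework for polynomials. For polynomials on the real line, the fast
Euclidean algorithm gives the recurrence in a nearly linear number of exact
arithmetic operations \cite{Strassen}. The published work closest in spirit to
ours is that of Wilber, Epperly and Barnett \cite{WEB}, who use hierarchical
matrices to solve a polynomial least squares problem of one fixed degree on the
unit circle in nearly linear time. On a line or a circle $\bar z$ is a M\"obius
function of $z$, which is the source of short recurrences and of structured
moment matrices. For general nodes there is no such relation.

This manuscript treats nodes and poles anywhere in the plane, and all degrees at
once. Let the data be given with $b$ bits, in the sense of
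Section~\ref{sec:IEP}. Theorem~\ref{thm:main} states that the complete IEP can
be solved with error $\varepsilon$ in $m\,(b+\log(m/\varepsilon))^{O(1)}$ bit
operations. The exponent of $m$ is optimal, since the input must be read. The
error is the distance in norm to an exact solution for the given data, so it is
a forward error. The pencil has of the order of $m^2$ entries and is therefore
returned as a product of data-sparse factors. Theorem~\ref{thm:rot} reduces the
number of plane rotations from quadratic to nearly linear, if an error
$\varepsilon$ and padding to dimension $O(bm)$ are allowed. We know of no
published subquadratic procedure for general complex nodes. The results are
asymptotic: the exponent of $b+\log(m/\varepsilon)$ is large and has not been
optimized. The biorthogonal problem of \cite{VVV} is not considered.

Several tools are borrowed. Multipole expansions are from \cite{GR}, and
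hierarchical matrices and their arithmetic from \cite{Hack,GrHack}. Our rank
estimate plays the role that the theorem of Bebendorf and Hackbusch \cite{BH}
plays for elliptic operators. Its proof combines exponential weights, as used by
Combes and Thomas \cite{CT}, with a spherical version of the variance bound for
orthogonal polynomial ensembles, see \cite{BD}. Interpolation nodes are chosen
following the maximal volume principle \cite{GT}, and ill conditioning is
bypassed by product formulas for Cauchy matrices, as in \cite{Demmel}. The
nodes come from a constrained equilibrium problem \cite{Rakh,DS}, solved by path
following; related Newton methods for M-matrices appear in \cite{CMTV,Vladu}.
The solution is rounded by the argument of Beck and Fiala \cite{BF}, preserving
moments as in \cite{Yul}. The conversion to rotations uses linear combinations
of unitaries and oblivious amplitude amplification \cite{BCCKS}.

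Section~\ref{sec:problem} states the IEP, reduces it to the computation of two
orthonormal bases and introduces the matrix format. Section~\ref{sec:rank}
proves the rank estimate. The main theorems and the splitting procedure are
given in Section~\ref{sec:split}. Section~\ref{sec:analysis} bounds the errors
and the cost, which completes the proofs.

\section{Problem definition and reformulation}\label{sec:problem}
Let $m\ge2$. Consider distinct nodes $z_1,\dots,z_m\in\CC$, a vector $v\in\CC^m$
of nonzero weights, and poles $\Xi=\{\xi_k\}_{k=1}^{m-1}$ in
$\CC\cup\{\infty\}$. The poles differ from the nodes and may be repeated. The
inner product is
\[
 (r,s)=\sum_{i=1}^m|v_i|^2\,\overline{s(z_i)}\,r(z_i).
\]
We write $Z=\diag(z_1,\dots,z_m)$, and $Z_S$ for its restriction to an index set
$S$. Indices and their nodes are often identified. The submatrix of $A$ with
rows $X$ and columns $Y$ is $A[X,Y]$. Distances between matrices are measured in
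the spectral norm $\|\cdot\|$. Constants in $O(\cdot)$ are absolute, and
$\poly(\cdot)$ denotes a bound by a fixed polynomial.

\subsection{Rational Krylov subspaces}
Let $\pi_k(z)=\prod_{j\le k,\ \xi_j\ne\infty}(z-\xi_j)$. The rational Krylov
subspaces are $\Kr_0=\{0\}$ and
\[
 \Kr_k=\Kr_k(Z,v;\Xi)=\{p(Z)\pi_{k-1}(Z)^{-1}v:\ \deg p<k\},\qquad 1\le k\le m.
\]
They are nested. By polynomial interpolation, any $k$ entries of a vector in
$\Kr_k$ can be prescribed, and they determine the vector. A unitary matrix whose
first $k$ columns span $\Kr_k$ for every $k$ is called a \emph{nested basis}. It
is unique up to unimodular column factors. Its entries are $v_ir_{k-1}(z_i)$,
where $r_0,\dots,r_{m-1}$ are the orthonormal rational functions.

\begin{definition}[Defect]
The \emph{defect} of a subspace $\mathcal V$ for a matrix $A$ is
$\dim(\mathcal V+A\mathcal V)-\dim\mathcal V$.
\end{definition}

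The defect equals the codimension of $\{f\in\mathcal V:Af\in\mathcal V\}$ in
$\mathcal V$. It also equals the rank of $(I-P)AP$, where $P$ is the orthogonal
projector onto $\mathcal V$. Each $\Kr_k$ has defect at most one for $Z$.

\subsection{Inverse eigenvalue problem}\label{sec:IEP}
The following problem is the one posed in \cite{VVV}.

\begin{problem}[Hessenberg pencil IEP]\label{prob}
Given $Z$, $v$ and $\Xi$, find a unitary $Q$ and upper Hessenberg matrices $H,K$,
all of size $m\times m$, with
\[
 Q^HZQK=H,\qquad Qe_1=v/\|v\|,\qquad h_{j+1,j}/k_{j+1,j}=\xi_j\quad(1\le j<m).
\]
\end{problem}

Lemma~\ref{lem:pencil} shows that two nested bases determine a solution.

\begin{lemma}\label{lem:pencil}
Let $Q$ be a nested basis for $(Z,v,\Xi)$ with $Qe_1=v/\|v\|$. Let $Q'$ be a
nested basis for the weights $\pi_1(Z)^{-1}v$ and the poles
$\xi_2,\dots,\xi_{m-1},\infty$. Then Problem~\ref{prob} is solved by $Q$ and
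\begin{equation}\label{eq:pencil}
 H=Q^HZQ',\qquad K=Q^HQ'.
\end{equation}
\end{lemma}
\begin{proof}
Clearly $Q^HZQK=H$. For $j<m$ the first $j$ columns of $Q'$ span
$\Kr_j'=\{p(Z)\pi_j(Z)^{-1}v:\deg p<j\}$, and $\Kr_j'+Z\Kr_j'=\Kr_{j+1}$. Hence
$H$ and $K$ are Hessenberg, and $h_{j+1,j}$ and $k_{j+1,j}$ are not both zero.
If $\xi_j$ is finite, then $(Z-\xi_jI)\Kr_j'=\Kr_j$, so
$h_{j+1,j}=\xi_jk_{j+1,j}$. If $\xi_j=\infty$, then $\Kr_j'=\Kr_j$, so
$k_{j+1,j}=0$.
\end{proof}

The data are called \emph{$b$-bit data}, $b\ge1$, if the nodes and the finite
poles belong to the grid
\[
 \mathbb G=\{z\in2^{-b}(\mathbb Z+\mathrm i\mathbb Z):|z|\le1\},
\]
and each weight is an element of $\mathbb G\setminus\{0\}$ times $2^e$, for an
integer $e$ with $|e|\le2^b$. All binary floating point data have this form after
nodes and poles are divided by a power of two, which only rescales $H$. The
number $b$ then includes the exponent range of the nodes and poles. From now on
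the data are $b$-bit data, $0<\varepsilon\le1/2$ is the required accuracy, and
\[
 L=b+\lceil\log_2(m/\varepsilon)\rceil .
\]
The \emph{cost} of a computation is its number of bit operations on a random
access machine.

\subsection{Hierarchical matrices}
Divide the square $[-2,2)^2$ into $4^l$ half-open \emph{boxes of level $l$}. The
distance between two boxes of one level is the maximum norm of the difference of
their integer positions. They are \emph{neighbours} if it is at most one. A pair
of boxes is \emph{admissible} if the boxes are not neighbours but their parents
are. A box has at most $27$ admissible partners, all at distance $2$ or $3$. Each
pair of distinct points of $\mathbb G$ lies in exactly one admissible pair,
whose level is at most $D=b+3$. Empty boxes are ignored.

\begin{definition}[$\Hm$-matrix]
Let $A$ be indexed by a set of $n$ nodes. Its \emph{admissible blocks} are the
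submatrices $A[\sigma,\sigma']$ for admissible pairs $(\sigma,\sigma')$. We call
$A$ an \emph{$\Hm$-matrix of complexity $r$} if it is stored through its diagonal
and a factorization $UV^H$ of each admissible block, where $U$ and $V$ have at
most $r$ columns, and all stored numbers have at most $r$ binary digits on either
side of the point.
\end{definition}

Such a matrix takes $O(nDr)$ numbers. Sums, adjoints, submatrices and products
with vectors of $r$-digit numbers are formed exactly at cost $n\poly(r,L)$.
Rectangular submatrices are padded with zeros when needed.

If $\zeta$ lies in a box with centre $c$ and $z$ in a box that is not a
neighbour, then $|\zeta-c|\le|z-c|/2$ and
\begin{equation}\label{eq:multipole}
 \log(z-\zeta)=\log(z-c)-\sum_{s\ge1}\frac1s\Bigl(\frac{\zeta-c}{z-c}\Bigr)^s
 \pmod{2\pi\mathrm i}.
\end{equation}
Truncating this series, or the geometric series for $1/(z-\zeta)$, on each
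admissible pair gives the following standard facts \cite{GR}. At cost
$n\poly(L,\log\eta^{-1})$ one obtains $\Hm$-matrices within $\eta$ of the
off-diagonal parts of $[\log|z_i-z_j|]$ and $[1/(z_i-z_j)]$. At the same cost,
for at most $n$ points $\zeta_j\in\mathbb G$, one obtains the $n$ sums
\begin{equation}\label{eq:logsum}
 \sum_{j:\ \zeta_j\ne z_i}\log(z_i-\zeta_j)\pmod{2\pi\mathrm i}
\end{equation}
with error at most $\eta$.

Lemma~\ref{lem:arith} provides truncation and multiplication. The complexity after
truncation does not depend on the complexity before it. This is what allows
these operations to be iterated.

\begin{lemma}\label{lem:arith}
Let $A,A_1,\dots,A_p$ be $\Hm$-matrices of complexity $r$ on $n$ nodes, and let
$0<\eta\le1/2$.
\begin{enumerate}
\item[(i)] Suppose $\|A\|\le1/\eta$ and every admissible block of $A$ is within
$\eta$ of a matrix of rank at most $r_0$, where $r_0\ge1$. Then an $\Hm$-matrix
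of complexity $O(r_0\log^2\eta^{-1})$ within $3n\eta$ of $A$ can be computed at
cost $n\poly(r,r_0,L,\log\eta^{-1})$.
\item[(ii)] An $\Hm$-matrix of complexity $\poly(p,r,L,\log\eta^{-1})$ within
$\eta$ of $A_1\cdots A_p$ can be computed at cost
$n\poly(p,r,L,\log\eta^{-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Scan the columns of a block $UV^H$, and keep a column if its distance to the
span of those already kept exceeds $2\eta$. Once $U^HU$ is known, each distance
and the coefficients of each projection are found by exact rational elimination
on matrices of size at most $r+1$. Suppose $s\ge r_0$ columns are kept. The
product of their singular values exceeds $(2\eta)^s$ and is at most
$\eta^{-r_0}\eta^{s-r_0}$. Hence $s\le2r_0\log_2\eta^{-1}$. Replace each column
by its projection onto the span of the kept ones. By Cramer's rule the
coefficients are at most $\eta^{-2s}$. Rounding both factors and the diagonal to
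$O((s+1)\log\eta^{-1})$ digits leaves an error of at most $3\eta$ in each entry.

(ii) We first form a product $AA'$ exactly. Write each factor as its diagonal plus
the matrices $A^{(l)}$, or $A'^{(l)}$, that collect the blocks of level $l$.
Multiplication by a diagonal matrix preserves the format. Consider
$A^{(l)}A'^{(l')}$ with $l\le l'$; the other case follows by taking adjoints. A
block $UV^H$ at $(\sigma,\sigma')$ contributes $U(V^HA'^{(l')}[\sigma',:])$. This
has rank at most $r$, and its nonzero columns lie in boxes of level $l$ at
distance at most $6$ from $\sigma$. In forming all these terms, each block of
$A'^{(l')}$ is used at most $27$ times. So $A^{(l)}A'^{(l')}$ consists of pieces
of rank $O(r)$ on pairs of level $l$ at distance at most $6$. An admissible block
of level at least $l$ lies within one pair of level $l$. One of level $l-1$ or
$l-2$ consists of at most $256$ such pairs, and one of lower level meets no
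piece. Restricting the factors of the pieces, and summing over $l,l'$, gives
$AA'$ as an $\Hm$-matrix at cost $n\poly(r,L)$.

Next we bound the rank of an admissible block $(\sigma,\sigma')$, of level $l$,
of $A_1\cdots A_p$. Use boxes of level $l+\lceil\log_2p\rceil$. Let $N_0=\sigma$,
and let $N_j$ consist of $N_{j-1}$ and all its neighbours. Each $N_j$ has
$O(p^2)$ boxes, and $N_p$ does not meet $\sigma'$. The rows of $A_j$ in one box,
restricted to the columns outside its neighbours, are covered by at most $27D$
admissible blocks. So if $\chi_j$ is the coordinate projector of $N_j$, then
$\chi_{j-1}A_j(I-\chi_j)$ has rank $O(p^2Dr)$. On the columns in $\sigma'$,
\[
 \chi_0A_1\cdots A_p=\sum_{j=1}^p
 \chi_0A_1\chi_1\cdots\chi_{j-1}A_j(I-\chi_j)A_{j+1}\cdots A_p .
\]
The block therefore has rank $O(p^3Dr)$. The same holds for all partial products.

Finally, multiply the factors one at a time and apply (i) after each step, with
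$r_0=O(p^3Dr)$ and with the current error bound as tolerance. A step multiplies
the error bound by at most $2^{\poly(r,L)}$. An initial tolerance
$\eta2^{-\poly(p,r,L)}$ suffices.
\end{proof}

\section{Rank structure of Krylov subspaces}\label{sec:rank}
Section~\ref{sec:proj} shows that a subspace of small defect has an orthogonal
projector whose admissible blocks have small numerical rank.
Section~\ref{sec:moment} uses this to compute with the associated moment matrices.

\subsection{Orthogonal projectors}\label{sec:proj}
In this subsection only, $Z=\diag(z_1,\dots,z_M)$ is an arbitrary complex diagonal
matrix, possibly with repeated entries. The subspace $\mathcal V\subseteq\CC^M$
has defect at most $d\ge1$ for $Z$, and $P$ is its orthogonal projector.

\begin{theorem}\label{thm:rank}
Suppose $|z_i-c|\le\varrho$ for $i\in X$ and $|z_i-c|\ge2\varrho$ for $i\in Y$,
where $c\in\CC$ and $\varrho>0$. For every $0<\eta\le1/2$, the block $P[X,Y]$ is
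within $\eta$ of a matrix of rank $O(d\log(2M)\log^2\eta^{-1})$.
\end{theorem}

For $\mathcal V=\Kr_k$ the bound is independent of the degree, the weights and the
poles. The proof uses that the defect is the same for $Z$ and for any M\"obius
transform $Z'=(\alpha Z+\beta I)(\gamma Z+\delta I)^{-1}$ with
$\alpha\delta\ne\beta\gamma$. Indeed,
$\mathcal V+Z'\mathcal V=(\gamma Z+\delta I)^{-1}(\mathcal V+Z\mathcal V)$. It also
uses the weak decay estimate of Lemma~\ref{lem:chord}.

\begin{lemma}\label{lem:chord}
The entries of $P$ satisfy
\[
 \sum_{i,j}\frac{|z_i-z_j|^2}{(1+|z_i|^2)(1+|z_j|^2)}\,|P_{ij}|^2\le d .
\]
\end{lemma}
\begin{proof}
Let $B=(I+Z^HZ)^{-1/2}=\diag(\beta_i)$ and $A=ZB=\diag(\alpha_i)$, so that
$|\alpha_i|^2+|\beta_i|^2=1$. Let $P_+$ be the orthogonal projector onto
$A\mathcal V+B\mathcal V=B(Z\mathcal V+\mathcal V)$. Put
$E_A=P_+A(I-P)=P_+A-AP$, and define $E_B$ likewise. In the Frobenius norm,
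\begin{align*}
 \|E_A\|_F^2+\|E_B\|_F^2
 &=\|P_+A\|_F^2+\|P_+B\|_F^2-\|AP\|_F^2-\|BP\|_F^2\\
 &=\tr P_+-\tr P\le d .
\end{align*}
Moreover $APB-BPA=E_BA-E_AB$. The $(i,j)$ entry on the left is
$(\alpha_i\beta_j-\beta_i\alpha_j)P_{ij}$, whose squared modulus is the summand in
the statement. By the Cauchy--Schwarz inequality, the entry on the right has
squared modulus at most $|(E_A)_{ij}|^2+|(E_B)_{ij}|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We may take $c=0$ and $\varrho=1$. Choose $s,t\in[-\frac1{10},\frac1{10}]$ with
$|z_i-s|\ge1/(20M)$ for all $i$, and $|1/z_i-t|\ge1/(20M)$ whenever $z_i\ne0$.
This is possible because the excluded values have total length at most $1/10$.
Put $\zeta_i=(z_i-s)/(1-tz_i)$. Treating $|z_i|\le2$ and $|z_i|\ge2$ separately
gives
\[
 \frac1{24M}\le|\zeta_i|\le24M,\qquad
 |\zeta_i|\le\frac54\ \ (i\in X),\qquad |\zeta_i|\ge\frac32\ \ (i\in Y).
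\]
Let $u_i=\zeta_i/|\zeta_i|$. For nonzero $x,y$ we have
$\bigl|x/|x|-y/|y|\bigr|\le2|x-y|/(|x|+|y|)$. If $1\le|x|<2$, the square of the
right-hand side is at most $20|x-y|^2/((1+|x|^2)(1+|y|^2))$. Group the indices $i$
according to $2^l\le|\zeta_i|<2^{l+1}$, and apply Lemma~\ref{lem:chord} to
$2^{-l}\diag(\zeta_j)$ for each of the $O(\log2M)$ groups. This yields
\begin{equation}\label{eq:phase}
 \sum_{i,j}|u_i-u_j|^2|P_{ij}|^2=O(d\log2M).
\end{equation}

For an integer $p\ge1$ let $\Phi=\diag(\zeta_i^{-p})$ and
$\Omega=\diag(u_i^{-2p})$, so that $\Phi=\Omega\Phi^H$. For any matrix $A$,
\[
 (I-P)A^pP=(I-P)A(I-P)A^{p-1}P+(I-P)APA^{p-1}P .
\]
By induction $(I-P)\Phi P$ has rank at most $pd$, and so has its adjoint. Since
$|u_i^{-2p}-u_j^{-2p}|\le2p|u_i-u_j|$, estimate \eqref{eq:phase} gives
\[
 \|P\Omega(I-P)\|_F^2\le\|P\Omega-\Omega P\|_F^2=O(p^2d\log2M).
\]
So only $O(p^2d\log2M)$ singular values of $P\Omega(I-P)$ exceed $1/2$.

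Let $y$ be supported on $Y$, and put $f=Py$ and $g=y-f$. Require that
$\Phi f\in\mathcal V$, that $\Phi^Hg\in\mathcal V^\perp$, and that $\Phi^Hg$ be
orthogonal to the right singular vectors of those singular values. These are
$O(p^2d\log2M)$ linear conditions on $y$. They imply
$\|P\Phi g\|=\|P\Omega(I-P)\Phi^Hg\|\le\frac12\|\Phi g\|$, and then
\[
 \|\Phi f\|=\|P\Phi y-P\Phi g\|\le\|\Phi y\|+\tfrac12(\|\Phi y\|+\|\Phi f\|).
\]
Thus $\|\Phi f\|\le3\|\Phi y\|$. The bounds on $|\zeta_i|$ give
$\|f|_X\|\le3(5/6)^p\|y\|$. With $p=O(\log\eta^{-1})$, the block $P[X,Y]$ has
norm at most $\eta$ on a subspace of the stated codimension.
\end{proof}

\subsection{Moment matrices}\label{sec:moment}
All matrices that have to be inverted below are close to the following class.

\begin{definition}[Krylov type]
A positive definite matrix $G$, indexed by a set $S$ of nodes, is of
\emph{Krylov type with $M$ auxiliary nodes} if there are a diagonal
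$Z'\in\CC^{M\times M}$ and a subspace $\mathcal V\subseteq\CC^S\oplus\CC^M$, of
defect at most two for $Z_S\oplus Z'$, such that
\[
 x^HGx=\min\{\|f\|^2:(x,f)\in\mathcal V\}\qquad\text{for all }x\in\CC^S .
\]
\end{definition}

The auxiliary nodes are arbitrary complex numbers. Neither they nor $\mathcal V$
enter any computation.

\begin{lemma}\label{lem:power}
There is an absolute constant $C$ with the following property. Let $G$ be an
$n\times n$ matrix of Krylov type with $M\ge1$ auxiliary nodes and spectrum in
$[1/\kappa,\kappa]$, where $\kappa\ge2$. Put $\Gamma=(2n)^{C\log\kappa}$. Suppose
an $\Hm$-matrix of complexity $r$ within $\eta\le1/\Gamma$ of $G$ is given. Then
for $\alpha\in\{\pm1,\pm\frac12\}$ an $\Hm$-matrix within $\Gamma\eta$ of
$G^\alpha$ can be computed at cost $n\poly(r,L,\log(M/\eta))$. Its complexity is
$\poly(L,\log(M/\eta))$, independently of $r$.
\end{lemma}
\begin{proof}
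For $t>0$ the subspace $\{(x,t^{-1/2}f):(x,f)\in\mathcal V\}$ has defect at most
two. The first component of the projection of $(y,0)$ onto it minimizes
$\|x-y\|^2+x^HGx/t$. Hence $R(t)=(I+G/t)^{-1}$ is a principal submatrix of its
projector. Admissible pairs satisfy the separation condition of
Theorem~\ref{thm:rank}. So for all $t>0$ and $\eta'\le1/2$, each admissible
block of $R(t)$ is within $\eta'$ of rank $\poly(L,\log(M/\eta'))$. As
$\|G-t(I-R(t))\|\le\kappa^2/t$, the blocks of $G$ are within $\eta$ of rank
$\poly(L,\log(M/\eta))$. We begin by truncating the input with
Lemma~\ref{lem:arith}(i), which removes the dependence on $r$.

We may assume that $\kappa$ is a power of two. Put $t_j=2^{1-j}\kappa$ and
$q=2\log_2\kappa+1$, so that $t_q=1/\kappa$. Define
\[
 X_0=-G/t_0,\qquad X_j=\tfrac12R(t_{j-1})\quad(1\le j\le q),\qquad X_{q+1}=R(t_q).
\]
These are commuting Hermitian matrices of norm at most $1/2$. Checking on the
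eigenvalues of $G$ shows that
\begin{gather*}
 R(t_0)=(I-X_0)^{-1},\qquad R(t_j)=(I-X_j)^{-1}-I\quad(1\le j\le q),\\
 G^\alpha=t_0^\alpha\prod_{j=0}^{q+1}(I-X_j)^\alpha .
\end{gather*}
Suppose $\|\widetilde X_j-X_j\|\le\eta_j\le1/4$. The binomial series of
$(1-x)^\alpha$ has coefficients of modulus at most one, and
$\|\widetilde X_j^s-X_j^s\|\le s(3/4)^{s-1}\eta_j$. So $O(\log\eta_j^{-1})$ terms,
formed by Lemma~\ref{lem:arith}(ii), give $(I-X_j)^\alpha$ with error $O(\eta_j)$.
For the exponent $-1$ this gives an approximation of $X_{j+1}$, which we truncate
using the rank bound for $R(t_j)$. We may thus take $\eta_j=(C'n)^{j+1}\eta$ with
an absolute $C'$, and one bound $\poly(L,\log(M/\eta))$ holds for the complexity
of every $\widetilde X_j$. A last application of Lemma~\ref{lem:arith}(ii)
multiplies the $q+2$ factors, whose exact values have norm at most two. The error
is $\kappa^{O(1)}\eta_{q+1}$. For large $C$ this is at most $\Gamma\eta$, and all
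$\eta_j$ are as small as was required.
\end{proof}

\section{Splitting procedure}\label{sec:split}
The procedure works on an interval of degrees, together with equally many nodes
and a moment matrix. It takes three steps.
\begin{enumerate}
\item Split the nodes into two halves, so that interpolation from the first half
to the second has moderate norm.
\item Orthogonalize the upper half of the degrees against the lower half. This
gives a unitary factor and two smaller moment matrices.
\item Repeat on both halves.
\end{enumerate}
Theorem~\ref{thm:main} is the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $b$-bit data for
Problem~\ref{prob} and $0<\varepsilon\le1/2$, uses $m\poly(L)$ bit operations and
returns factored matrices $\widetilde Q,\widetilde Q'$ such that
\[
 \|\widetilde Q-Q\|\le\varepsilon,\qquad
 \|\widetilde Q^HZ\widetilde Q'-H\|\le\varepsilon,\qquad
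 \|\widetilde Q^H\widetilde Q'-K\|\le\varepsilon
\]
for an exact solution $Q,(H,K)$ of the form \eqref{eq:pencil}. Each of
$\widetilde Q,\widetilde Q'$ is a product of $h=\lceil\log_2m\rceil$ factors and a
permutation. Each factor is a direct sum of $\Hm$-matrices of complexity
$\poly(L)$, and lies within $\varepsilon/(8h)$ of the corresponding factor in a
unitary factorization of $Q$ or $Q'$.
\end{theorem}

In particular, any row or column of $Q$, $H$ or $K$ is obtained with error
$\varepsilon$ at cost $m\poly(L)$, and all entries at cost $m^2\poly(L)$. When the
pencil is written out, the entries below the subdiagonal may be set to zero and
$h_{j+1,j}$ may be reset to $\xi_jk_{j+1,j}$, or $k_{j+1,j}$ to zero if
$\xi_j=\infty$. Every entry is then still within $\varepsilon$ of its exact value.

Theorem~\ref{thm:rot} is the counterpart of the rotation count in \cite{VVV}. A
plane rotation is here any unitary matrix that acts on two coordinates only.

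\begin{theorem}\label{thm:rot}
For $b$-bit data and $0<\varepsilon\le1/2$, there are $m'=O(bm)$ and a product of
$m\poly(L)$ plane rotations of $\CC^{m'}$ whose first $m$ columns are within
$\varepsilon$ of $\left[\begin{smallmatrix}Q\\0\end{smallmatrix}\right]$. The same
holds for $Q'$.
\end{theorem}

Sections~\ref{sec:nodes} and \ref{sec:gram} provide the first two steps. The
proofs of both theorems are completed in Section~\ref{sec:analysis}.

\subsection{Splitting the nodes}\label{sec:nodes}
Let $S$ be a set of $n\ge2$ nodes with nonzero weights $w_i$. For a partition
$S=S_1\cup S_2$ with $|S_1|=\lfloor n/2\rfloor$, define the Lagrange matrix
\begin{equation}\label{eq:B}
 B_{ij}=\frac{w_i}{w_j}\prod_{l\in S_1\setminus\{j\}}\frac{z_i-z_l}{z_j-z_l},
 \qquad i\in S_2,\ j\in S_1 .
\end{equation}
For $\deg p<|S_1|$ it maps the values $w_jp(z_j)$ on $S_1$ to those on $S_2$. The
aim is a partition for which the entries of $B$ are at most $2^{\poly(L)}$.

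We first solve a relaxed problem, in which each node carries a charge between zero
and one. Put $N=C_0L^2$ and $\rho=2^{-N}$, where the large integer constant $C_0$
is fixed in the proof of Lemma~\ref{lem:path}. The charges interact through
\[
 E_{ij}=-\log\bigl(\rho\max\{|z_i-z_j|,\rho\}\bigr),\qquad i,j\in S .
\]
Note that $0\le E_{ij}\le E_{jj}\le2N$. Lemma~\ref{lem:log} makes
Lemma~\ref{lem:power} applicable to this matrix.

\begin{lemma}\label{lem:log}
For every real diagonal $\Lambda\succeq I$, the matrix $\Lambda+E$ is within
$O(n^22^b\rho)$ of a matrix $G\succeq I$ of Krylov type with $\rho^{-O(1)}$
auxiliary nodes.
\end{lemma}
\begin{proof}
Let $R=1/\rho$ and $f_{ij}(\zeta)=1/\bigl(2\pi\overline{(\zeta-z_i)}(\zeta-z_j)\bigr)$.
For $i\ne j$, integration with respect to area gives
\[
 \int_{|\zeta|<R}f_{ij}=\frac12\log\frac{R^2-\bar z_iz_j}{|z_i-z_j|^2}
 =E_{ij}+O(\rho^2).
\]
To see this, apply the Cauchy--Pompeiu formula at $z_j$ to
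$\log\bigl(|\zeta-z_i|^2/(R^2-\bar z_i\zeta)\bigr)$. On $|\zeta|=R$ this function
equals $\log(1-z_i/\zeta)$, so the boundary integral vanishes.

Let $\Delta$ be the disc $|\zeta|<R$ with the discs of radius $\rho$ around the
nodes of $S$ removed. The nodes are at least $2^{-b}$ apart, so each removed disc
changes the above integral by $O(2^b\rho)$. For $i=j$, removing only the disc around
$z_i$ gives $\log(R/\rho)+O(\rho)=E_{ii}+O(\rho)$, and each other disc again
contributes $O(2^b\rho)$. Hence $\int_\Delta f_{ij}=E_{ij}+O(n2^b\rho)$ for all $i,j$.

Cut $\Delta$ along a square grid of mesh $\rho^6$ into $O(\rho^{-14})$ pieces.
Let $a_l$ be the area of a piece and $\zeta_l$ a point in it. On the squares that
meet $\Delta$ the gradient of $f_{ij}$ is $O(\rho^{-3})$, so the Riemann sum has
error $O(\rho)$. Thus $\|E-F^HF\|=O(n^22^b\rho)$ for
$F_{lj}=(a_l/2\pi)^{1/2}/(\zeta_l-z_j)$. Since $\diag(\zeta_l)F-FZ_S$ has rank
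one, the subspace $\{(x,Fx,\Lambda^{1/2}x)\}$ has defect at most one for
$Z_S\oplus\diag(\zeta_l)\oplus Z_S$. Take $G=\Lambda+F^HF$.
\end{proof}

Lemma~\ref{lem:path} computes an approximate equilibrium. The vector of ones is
denoted by $\one$.

\begin{lemma}\label{lem:path}
Let $\varphi\in\mathbb Z^S$ with $\|\varphi\|_\infty\le4^L+1$. At cost $n\poly(L)$
one can compute a rational $x\in(0,1)^S$ with $\sum x_i=\lfloor n/2\rfloor$ such
that, for some real $c$,
\begin{align*}
 (\varphi-Ex)_i&\ge c-O(L)\quad\text{if }x_i\ge1/n,\\
 (\varphi-Ex)_i&\le c+O(L)\quad\text{if }x_i\le1-1/n .
\end{align*}
\end{lemma}
\begin{proof}
For $\tau\ge1$ consider the increasing function
\[
 g_\tau(x)=\tau\log\frac{x}{1-x}+\frac1n\Bigl(\frac1{1-x}-\frac1x\Bigr),
 \qquad0<x<1,
\]
applied to vectors entrywise. We decrease $\tau$ while keeping
$\sum x_i=\lfloor n/2\rfloor$ and
\begin{equation}\label{eq:inv}
 \min_{c\in\mathbb R}\|\varphi-Ex-g_\tau(x)-c\one\|_\infty\le\tau/100 .
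\end{equation}
This holds for the constant vector $x$ and $\tau=\tau_0=100(\|\varphi\|_\infty+2nN)$.
We stop as soon as $\tau\le2$. Then $g_\tau(x_i)\ge-2\log n-1$ for $x_i\ge1/n$,
and $g_\tau(x_i)\le2\log n+1$ for $x_i\le1-1/n$, so \eqref{eq:inv} gives the
assertion.

\emph{Bounds along the path.} By \eqref{eq:inv}, the numbers $g_\tau(x_i)$ differ
by at most $\tau_0/25$. Some $x_i$ is at most $1/2$ and some $x_i$ is at least
$1/3$, so $|g_\tau(x_i)|\le\tau_0$ for all $i$. The two terms of $g_\tau$ have
the same sign. Therefore
\begin{equation}\label{eq:interior}
 \min\{x_i,1-x_i\}\ge\frac1{n\tau_0+2},\qquad
 \Bigl|\log\frac{x_i}{1-x_i}\Bigr|\le\lambda:=\lceil\log_2(n\tau_0+2)\rceil .
\end{equation}

\emph{One exact step.} Let $\tau'=\tau(1-1/(200\lambda))$. By \eqref{eq:inv} and
\eqref{eq:interior}, the residual $r=\varphi-Ex-g_{\tau'}(x)$ satisfies
$\|r\|_\infty\le\tau'/50$ after a constant is subtracted. With
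$\Lambda=\diag(g_{\tau'}'(x_i))\succeq I$, the Newton correction $y$ is defined by
\begin{equation}\label{eq:newton}
 (\Lambda+E)y+c\one=r,\qquad\sum y_i=0 .
\end{equation}
It exists because $\Lambda+E\succeq I/2$ by Lemma~\ref{lem:log}, and it does not
depend on the subtracted constant. We claim that
\begin{equation}\label{eq:max}
 \|\Lambda y\|_\infty\le3\|r\|_\infty .
\end{equation}
Assume $y\ne0$ and put $u(z)=c-\sum_jy_j\log\max\{|z-z_j|,\rho\}$, so that
$u(z_i)=r_i-\Lambda_{ii}y_i$. Because $\sum y_j=0$, the function $u$ is continuous
on the Riemann sphere and subharmonic off the circles $|z-z_j|=\rho$ with $y_j>0$.
It attains its maximum on one of these circles. There it differs from
$u(z_j)\le r_j$ by at most $2^{b+1}\rho\|y\|_1$. The same argument applies to
$-u$. Hence
$\|\Lambda y\|_\infty\le2\|r\|_\infty+2^{b+1}n\rho\|\Lambda y\|_\infty$, which gives
\eqref{eq:max} since $2^{b+1}n\rho\le1/3$.

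Now $|\Lambda_{ii}y_i|\le0.06\,\tau'$ and
$\Lambda_{ii}\ge\tau'/\min\{x_i,1-x_i\}$. So on the segment from $x$ to $x+y$,
both $x_i$ and $1-x_i$ change by a relative amount of at most $0.06$. The
derivative $g'_{\tau'}$ is a positive combination of the first and second powers
of $1/x$ and $1/(1-x)$, so its relative change is at most $0.94^{-2}-1<0.14$. By
\eqref{eq:newton}, the residual at $x+y$ is within $0.0084\,\tau'$ of a constant.
Thus \eqref{eq:inv} holds for $x+y$ and $\tau'$ with a margin of more than $10^{-3}$.

\emph{Finite precision.} Put $L'=L+\log N$. By \eqref{eq:interior},
$\|\Lambda+E\|\le2^{O(L')}$. Expansion \eqref{eq:multipole} and
Lemmas~\ref{lem:log} and \ref{lem:power} give $A=(\Lambda+E)^{-1}$ with error
$2^{O(LL')}\rho$. The formulas $c=\one^\top Ar/\one^\top A\one$ and $y=A(r-c\one)$
amplify errors by at most $2^{O(L')}$. Round the computed $y$ to real multiples
of $\rho$, and adjust one entry so that the sum is zero. By \eqref{eq:interior},
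the total effect on the new residual is $2^{O(LL')}\rho$. The constants in this
bound do not depend on $C_0$, so it is below $10^{-3}$ once $C_0$ is large enough.
With $C_0$ fixed, there are $O(\lambda\log\tau_0)=O(L^2)$ steps, each of cost
$n\poly(L)$.
\end{proof}

The charges are now rounded to zeros and ones.

\begin{lemma}\label{lem:select}
Suppose $\bigl|\log|w_i|\bigr|\le4^L$, and integers $\varphi_i$ within one of
$\log|w_i|$ are given. At cost $n\poly(L)$ one can compute a partition with
$|S_1|=\lfloor n/2\rfloor$ for which all entries of \eqref{eq:B} have modulus at
most $2^{O(L^4)}$.
\end{lemma}
\begin{proof}
Take $x$ from Lemma~\ref{lem:path}. Set its entries below $1/n$ to zero and those
above $1-1/n$ to one, and call the result $x'$. Then $\|x'-x\|_1<1$, so
$\|E(x'-x)\|_\infty\le2N$.

Let $p=\lceil\log_2n\rceil$, and call an entry \emph{free} if it lies in $(0,1)$.
Process the boxes from level $D$ to level $0$. In a box, consider the real vectors
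$(1,\operatorname{Re}z_j,\operatorname{Im}z_j,\dots,
\operatorname{Re}z_j^p,\operatorname{Im}z_j^p)$ of the free entries. While they are
linearly dependent, move the free entries along a dependence until one of them
reaches $0$ or $1$. At most $2p+1$ free entries leave a box, so at most $4(2p+1)$
enter it. The change $e$ made in one box therefore satisfies $\|e\|_1=O(p)$ and
$\sum_je_jz_j^s=0$ for $0\le s\le p$. The arithmetic is exact. The free entries that
leave a box are the unique solution of its moment equations, whose right-hand sides
are the moments of $x'$ minus those of the entries equal to one. So they have
$\poly(L)$ bits at every level.

Fix a node $z_i$ and a level. Each of the at most nine neighbours of its box
changes the $i$th entry of the potential by $|(Ee)_i|=O(Np)$. By
\eqref{eq:multipole} and the vanishing moments, each of the at most $n$ other boxes
changes it by $O(p2^{-p})$. The total over all levels is $O(DNp)=O(L^4)$.

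The sum of the entries still differs from $\lfloor n/2\rfloor$ by less than one.
So the free entries left at the root can be set to $0$ or $1$ in such a way that the
sum becomes $\lfloor n/2\rfloor$, which changes the potential by $O(Np)$. Let $S_1$
be the support of the final vector $y$, and put $\psi=\varphi-Ey$. For $j\in S_1$
we had $x_j\ge1/n$, and for $i\in S_2$ we had $x_i\le1-1/n$. Lemma~\ref{lem:path}
gives $\psi_i-\psi_j\le O(L^4)$. Finally,
\[
 \log|B_{ij}|\le\psi_i-\psi_j+E_{ij}-E_{jj}+2\le O(L^4).\qedhere
\]
\end{proof}

\subsection{Splitting the moment matrix}\label{sec:gram}
Starting from $\{1,\dots,m\}$, split each interval $J=\{a+1,\dots,c\}$ of length
$n\ge2$ into $J_1=\{a+1,\dots,k\}$ and $J_2=\{k+1,\dots,c\}$, where
$k=a+\lfloor n/2\rfloor$. This gives a binary tree of depth $h=\lceil\log_2m\rceil$.

Each interval receives a set $S_J$ of $n$ nodes, and the root receives all of them.
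Let $\omega_a$ be the monic polynomial whose zeros are the $a$ nodes assigned to the
intervals to the left of $J$. We split $S_J$ into $S_{J_1}$ and $S_{J_2}$ by
Lemma~\ref{lem:select}, with the weights
\begin{equation}\label{eq:w}
 w_i=v_i\,\omega_a(z_i)/\pi_{k-1}(z_i),\qquad i\in S_J .
\end{equation}
They satisfy $\bigl|\log|w_i|\bigr|\le2^b+b+2mb\le4^L$. Let $B_J$ be the resulting
Lagrange matrix. To simplify notation, number the nodes so that $S_J=J$ for all $J$.
Undoing this numbering accounts for the permutation in Theorem~\ref{thm:main}.

For $x\in\CC^J$, let $X_Jx$ be the vector of $\Kr_c$ that vanishes in the positions
$1,\dots,a$ and equals $x$ on $J$. With $P_a$ the orthogonal projector onto $\Kr_a$,
put
\[
 Y_J=(I-P_a)X_J,\qquad G_J=Y_J^HY_J .
\]
The columns of $Y_J$ form a basis of $\Kr_c\cap\Kr_a^\perp$, and $G_J$ is their
moment matrix. At the root $Y_J=G_J=I$. Lemma~\ref{lem:split} shows that the
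recursion involves only matrices of size $n$.

\begin{lemma}\label{lem:split}
For an interval $J$ that is not a leaf, define
\[
 T_J=\begin{bmatrix}I&0\\B_J&I\end{bmatrix},\qquad
 \begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}=T_J^HG_JT_J .
\]
\begin{enumerate}
\item[(i)] The moment matrices of the two halves are $G_{J_1}=A_{11}$ and
$G_{J_2}=A_{22}-A_{21}A_{11}^{-1}A_{12}$.
\item[(ii)] The matrix
\[
 W_J=G_J^{1/2}\,T_J\begin{bmatrix}I&-A_{11}^{-1}A_{12}\\0&I\end{bmatrix}
 \bigl(G_{J_1}^{-1/2}\oplus G_{J_2}^{-1/2}\bigr)
\]
is unitary. Let $W^{(l)}$ be the direct sum of the $W_J$ at depth $l$, completed by
the identity. Then $W^{(0)}\cdots W^{(h-1)}$ is a nested basis, with first column
$(|v_1|/v_1)\,v/\|v\|$.
\item[(iii)] Every $G_J$, including those at the leaves, is of Krylov type with $m$
auxiliary nodes and has spectrum in $[1/\kappa,\kappa]$, where $\kappa=2^{O(L^5)}$.
\end{enumerate}
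\end{lemma}
\begin{proof}
A vector of $\Kr_k$ that vanishes in the positions $1,\dots,a$ has entries
$w_ip(z_i)$ on $J$, with $\deg p<k-a$. Hence $X_JT_J=[X_{J_1}\ X_{J_2}]$, and so
$Y_JT_J=[Y_{J_1}\ \ (I-P_a)X_{J_2}]$. Subtracting from the second block its
projection onto the range $\Kr_k\cap\Kr_a^\perp$ of the first block leaves
$(I-P_k)X_{J_2}$. That is,
\[
 Y_JT_J\begin{bmatrix}I&-A_{11}^{-1}A_{12}\\0&I\end{bmatrix}=[Y_{J_1}\ Y_{J_2}].
\]
Taking moment matrices proves (i). For the isometries $V_J=Y_JG_J^{-1/2}$ the same
identity reads $V_JW_J=[V_{J_1}\ V_{J_2}]$. The right-hand side has orthonormal
columns, so $W_J$ is unitary. At the root $V_J=I$, and at a leaf $V_{\{k\}}$ is a
unit vector of $\Kr_k\cap\Kr_{k-1}^\perp$. Since $Y_{\{1\}}=v/v_1$, this proves (ii).

For (iii), let $\mathcal V=\{(x,X_Jx+g):x\in\CC^J,\ g\in\Kr_a\}$. The minimum of
$\|X_Jx+g\|^2$ over $g$ is $x^HG_Jx$. Write
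$X_Jx=\omega_a(Z)p(Z)\pi_{c-1}(Z)^{-1}v$ with $\deg p<n$. If the coefficient of
$z^{n-1}$ in $p$ is zero, then $ZX_Jx=X_JZ_Jx$. At most one linear condition on $g$
ensures $Zg\in\Kr_a$. So $\mathcal V$ has defect at most two for $Z_J\oplus Z$.

By Lemma~\ref{lem:select}, $\|T_J^{\pm1}\|\le\mu$ for some $\mu=2^{O(L^4)}$. The
eigenvalues of a principal submatrix or a Schur complement of a positive definite
matrix lie between the extreme eigenvalues of that matrix. By (i), each level widens
the spectral interval by at most a factor $\mu^2$ at either end. Take
$\kappa=\mu^{2h}$.
\end{proof}

\section{Numerical analysis}\label{sec:analysis}
It remains to carry out the recursion in finite precision, and to convert its
factors into plane rotations.

\subsection{Accuracy and cost}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pencil} two nested bases are needed. The weights for $Q'$ contain
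one more linear factor, which is handled together with the other factors in
\eqref{eq:w} and does not affect the bound $4^L$. So we describe the computation of
$Q$. Fix the working tolerance $\eta_0=2^{-C_1L^7}$, with a large constant $C_1$.

\emph{Weights and Lagrange matrices.} With each interval $J$ we store the logarithms
of $v_i\omega_a(z_i)/\pi_a(z_i)$ for $i\in S_J$. The weights \eqref{eq:w} and the
numbers stored with $J_1$ and $J_2$ differ from these by $O(n)$ linear factors. Their
logarithms are found with \eqref{eq:logsum}, and the absolute errors only add along
the tree. So they are available to any accuracy $2^{-\poly(L)}$ at cost $n\poly(L)$
per interval, and Lemma~\ref{lem:select} can be applied.

The Lagrange matrix is a scaled Cauchy matrix, $(B_J)_{ij}=\alpha_i\beta_j/(z_i-z_j)$,
where
\[
 \alpha_i=w_i\prod_{l\in S_{J_1}}(z_i-z_l),\qquad
 \beta_j^{-1}=w_j\prod_{l\in S_{J_1}\setminus\{j\}}(z_j-z_l).
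\]
The logarithms of these numbers follow from \eqref{eq:logsum} as well. Before
exponentiating, move a common factor from the $\alpha_i$ to the $\beta_j$ so that
$\max|\alpha_i|\in[1/2,2]$. Lemma~\ref{lem:select} then gives
$|\beta_j|\le2^{O(L^4)}$ for all $j$. Hence an $\Hm$-matrix of complexity $\poly(L)$
within $\eta_0$ of $T_J$ is obtained at cost $n\poly(L)$.

\emph{Moment matrices.} Suppose an $\Hm$-matrix within $\eta\ge\eta_0$ of $G_J$ is
available. Form the blocks $A_{ij}$ with Lemma~\ref{lem:arith}(ii). Apply
Lemma~\ref{lem:power} to $A_{11}=G_{J_1}$ to approximate $G_{J_1}^\alpha$ for
$\alpha=\pm1,\pm\frac12$. Form the Schur complement and apply Lemma~\ref{lem:power}
to it, which gives the same powers of $G_{J_2}$. Both applications are justified by
Lemma~\ref{lem:split}(iii), with $\Gamma=2^{O(L^6)}$. Finally form $W_J$, using
Lemma~\ref{lem:power} for $G_J^{1/2}$.

A bounded number of products is involved, and all exact factors have norm
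$\kappa^{O(1)}$. So all errors are at most
$\Gamma^2\kappa^{O(1)}\eta=2^{O(L^6)}\eta$, with a constant that does not depend on
$\eta$ or $C_1$. After $h\le L$ levels they are at most $2^{O(L^7)}\eta_0$. For large
$C_1$ this satisfies the hypothesis of Lemma~\ref{lem:power} throughout and is below
$\varepsilon/(16h)$.

The matrices passed to $J_1$ and $J_2$ are the outputs of Lemma~\ref{lem:power} for
$\alpha=1$. Their complexity is therefore bounded by the same polynomial in $L$ at
every depth. An interval of length $n$ costs $n\poly(L)$, and the whole tree costs
$m\poly(L)$.

\emph{Final error.} Multiply $W^{(0)}$ by $v_1/|v_1|$, and its approximation by a
rounded value of this number, so that $Qe_1=v/\|v\|$. Each factor now has error at
most $\varepsilon/(8h)$, and hence $\|\widetilde Q-Q\|\le e^{\varepsilon/8}-1\le
\varepsilon/4$. The same holds for $Q'$. Since $\|Z\|\le1$, the errors in $H$ and $K$
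are at most $(1+\varepsilon/4)^2-1\le\varepsilon$.
\end{proof}

\subsection{Number of plane rotations}
\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Apply Theorem~\ref{thm:main} with accuracy $\eta=(c\,\varepsilon/h)^2$, for a small
constant $c>0$. This changes $L$ by at most a constant factor. Let $\widetilde W$ be
one of the $h$ factors, within $\eta$ of the unitary factor $W$.

Sort the blocks of $\widetilde W$ by their level and by the offset between their two
boxes, and keep the diagonal apart. This gives $\widetilde W=A_1+\dots+A_s$ with
$s=49D+1$. The blocks of one $A_l$ occupy disjoint rows and disjoint columns and are
submatrices of $\widetilde W$, so $\|A_l\|\le2$. A set of $r$ orthonormal vectors in
$\CC^n$ is mapped to coordinate vectors by $O(nr)$ rotations. Applying this to the
singular vectors of the blocks gives $A_l=U_l\Sigma_lV_l^H$, where $\Sigma_l$ is
diagonal and nonnegative and $U_l,V_l$ are products of $m\poly(L)$ rotations.

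Let $\theta=\pi/(8s+2)$, so that $s\sin\theta\le1/2$. The diagonal contraction
$(s\sin\theta)\Sigma_l$ is the leading block of a product of $m$ rotations of
$\CC^{2m}$. Hence $(s\sin\theta)A_l$ is the leading block of a product $\Omega_l$ of
$m\poly(L)$ rotations. Let $F\in\CC^{s\times s}$ be a product of $s-1$ rotations with
first column $s^{-1/2}\one$. On $\CC^{m'}$, with $m'=2sm$, the matrix
\[
 \Omega=(F^H\otimes I_{2m})(\Omega_1\oplus\dots\oplus\Omega_s)(F\otimes I_{2m})
\]
has leading $m\times m$ block $(\sin\theta)\widetilde W$. The singular values of this
block are $\sin t$ with $t=\theta(1+O(\eta))$.

Put $R=I_m\oplus(-I_{m'-m})$ and $\widehat\Omega=(-\Omega R\Omega^HR)^{2s}\Omega$,
which is again a product of $m\poly(L)$ rotations. The CS decomposition of $\Omega$
reduces the computation of its leading block to the $2\times2$ matrices
$\left[\begin{smallmatrix}\sin t&\cos t\\\cos t&-\sin t\end{smallmatrix}\right]$.
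For these, $-\Omega R\Omega^HR$ maps $(\sin t',\cos t')^\top$ to
$(\sin(t'+2t),\cos(t'+2t))^\top$. So the leading block of $\widehat\Omega$ has the
singular vectors of $\widetilde W$ and the singular values
$\sin((4s+1)t)=1-O(\eta^2)$. It is therefore within $O(\eta)$ of $W$.

Because $\widehat\Omega$ and $W$ are unitary, the first $m$ columns of
$\widehat\Omega$ are within $O(\sqrt\eta)$ of
$\left[\begin{smallmatrix}W\\0\end{smallmatrix}\right]$. These errors add when the
$h$ matrices $\widehat\Omega$ are multiplied, and $O(h\sqrt\eta)\le\varepsilon$ for
small $c$. The permutation and any unimodular column factors take $O(m)$ more
rotations.
\end{proof}

\section{Conclusion}
For $b$-bit data, the Hessenberg pencil IEP can be solved in factored form, with
forward error $\varepsilon$ in norm, at a cost per node that is polynomial in
$b+\log(m/\varepsilon)$. The nodes need not lie on a line or a circle. The role of a
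short recurrence is taken over by the rank structure of the projectors, which is
present for all nodes, weights and poles.

The error bound concerns $Q$, $H$ and $K$, and hence the weighted values of the
orthonormal functions at the nodes. It says nothing about evaluating these functions
elsewhere by running the recurrence. No practical speed-up is claimed either. The
working precision, of at least $L^7$ bits, stems largely from the bound $2^{O(L^4)}$
in Lemma~\ref{lem:select}, and reducing that bound is a natural next step. Whether
the padding in Theorem~\ref{thm:rot} can be avoided is left open.

\begin{thebibliography}{99}
\small
\bibitem{BH} M.~Bebendorf and W.~Hackbusch, Existence of $\Hm$-matrix approximants to
the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer.
Math. 95 (2003).
\bibitem{BF} J.~Beck and T.~Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3
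(1981).
\bibitem{BMV} B.~Beckermann, C.~Mertens and R.~Vandebril, On a fast Arnoldi method for
BML matrices, arXiv:1702.00671.
\bibitem{BCCKS} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari and R.~D. Somma,
Simulating Hamiltonian dynamics with a truncated Taylor series, Phys. Rev. Lett. 114
(2015).
\bibitem{BD} J.~Breuer and M.~Duits, The Nevai condition and a local law of large
numbers for orthogonal polynomial ensembles, Adv. Math. 265 (2014).
\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras and A.~Vladu, Matrix scaling and
balancing via box constrained Newton's method and interior point methods, FOCS 2017.
\bibitem{CT} J.~M. Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions for
multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973).
\bibitem{Demmel} J.~Demmel, Accurate singular value decompositions of structured
matrices, SIAM J. Matrix Anal. Appl. 21 (1999).
\bibitem{DDH} J.~Demmel, I.~Dumitriu and O.~Holtz, Fast linear algebra is stable,
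Numer. Math. 108 (2007).
\bibitem{DS} P.~D. Dragnev and E.~B. Saff, Constrained energy problems with
applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72
(1997).
\bibitem{Faghih} A.~Faghih, M.~Van Barel, N.~Van Buggenhout and R.~Vandebril, An
Arnoldi-based approach to polynomial and rational least squares problems,
arXiv:2407.05945.
\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov, The maximal-volume concept in
approximation by low-rank matrices, Contemp. Math. 280 (2001).
\bibitem{GH} W.~B. Gragg and W.~J. Harrod, The numerically stable reconstruction of
Jacobi matrices from spectral data, Numer. Math. 44 (1984).
\bibitem{GrHack} L.~Grasedyck and W.~Hackbusch, Construction and arithmetics of
$\Hm$-matrices, Computing 70 (2003).
\bibitem{GR} L.~Greengard and V.~Rokhlin, A fast algorithm for particle simulations,
J. Comput. Phys. 73 (1987).
\bibitem{Hack} W.~Hackbusch, A sparse matrix arithmetic based on $\Hm$-matrices.
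Part~I, Computing 62 (1999).
\bibitem{Rakh} E.~A. Rakhmanov, Equilibrium measure and the distribution of zeros of
the extremal polynomials of a discrete variable, Sb. Math. 187 (1996).
\bibitem{RAG} L.~Reichel, G.~S. Ammar and W.~B. Gragg, Discrete least squares
approximation by trigonometric polynomials, Math. Comp. 57 (1991).
\bibitem{Ruhe} A.~Ruhe, Rational Krylov algorithms for nonsymmetric eigenvalue
problems. II. Matrix pairs, Linear Algebra Appl. 197/198 (1994).
\bibitem{ShahUrschel} R.~Shah and J.~Urschel, On the exponential rate of the condition
number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
\bibitem{Strassen} V.~Strassen, The computational complexity of continued fractions,
SIAM J. Comput. 12 (1983).
\bibitem{VFGM} M.~Van Barel, D.~Fasino, L.~Gemignani and N.~Mastronardi, Orthogonal
rational functions and structured matrices, SIAM J. Matrix Anal. Appl. 26 (2005).
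\bibitem{Down} M.~Van Barel, N.~Van Buggenhout and R.~Vandebril, Algorithms for
modifying recurrence relations of orthogonal polynomial and rational functions when
changing the discrete inner product, arXiv:2302.00355.
\bibitem{VVV} N.~Van Buggenhout, M.~Van Barel and R.~Vandebril, Generation of
orthogonal rational functions by procedures for structured matrices, Numer.
Algorithms, doi:10.1007/s11075-021-01125-6; arXiv:2103.04788.
\bibitem{Vermeiren} R.~Vermeiren, Orthogonal vector-valued rational functions with
applications in rational approximation, arXiv:2601.11317.
\bibitem{Vladu} A.~Vladu, Breaking the barrier of self-concordant barriers: faster
interior point methods for M-matrices, arXiv:2504.20619.
\bibitem{WEB} H.~Wilber, E.~N. Epperly and A.~H. Barnett, Superfast direct inversion
of the nonuniform discrete Fourier transform via hierarchically semi-separable least
squares, arXiv:2404.13223.
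\bibitem{Yul} R.~S. Yulmukhametov, Approximation of subharmonic functions, Anal. Math.
11 (1985).
\end{thebibliography}

\end{document}
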